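# An inherent trade-off between time and byte complexity for consensus functions that are cheap on every network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a consensus function that needs little communication on every network can also be computed quickly with little communication. We show that it need not, in synchronous local broadcast networks of known size $n$. For every fixed $\delta\in(0,1/12)$ we construct a total symmetric Boolean function of polylogarithmically long initial values. A randomized algorithm computes it on every connected network in $O(n)$ rounds with $n\,\mathrm{polylog}\,n$ bits in total. Yet on a tree of diameter $\Theta(n^{1-\delta})$, every bounded-error algorithm that finishes in $o(n)$ rounds must send $n^{2-12\delta}$ bits, which for small $\delta$ is close to the cost of flooding. For a function defined under a promise on its inputs, the same lower bound holds, and the slow algorithm can be made deterministic with $n^{1+\varepsilon}$ bits for any fixed $\varepsilon>0$.

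## I. Introduction

In the generalized consensus problem, each of $n$ agents must output a given function of all initial values. Flooding does this in diameter time with about $n^2$ bits. For means, maxima and other *hierarchically computable* functions, aggregation on a spanning tree needs only about $n$ bits. Rossi and Pavone [1], [2] designed a tunable algorithm that moves between these two methods. They left the study of functions that are not hierarchically computable as an open direction [1].

Related questions have been studied for data streams. Feldman et al. [3] proved that a total symmetric function computed by one deterministic pass over the data can be computed by one tree aggregation with the same message size. They showed that this fails for promise problems and with private randomness. Kallaugher and Price [4] separated restricted turnstile streaming from linear sketching. These separations concern a single, non-interactive aggregation.

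Two-party pointer chasing [5] does constrain interactive algorithms. Chasing $L$ pointers between two distant sites takes about $L$ crossings of the network, unless much more is transmitted. But those $L$ crossings cost at least $L$ bits per agent when the network is a line. The slowdown is then no larger than the worst-case cost per agent.

*Motivation*: Suppose that a function costs only polylogarithmically many bits per agent on *every* network, wherever the initial values are placed. Sums and medians have this property, and both can be computed by a few tree aggregations. It is natural to expect that every such function admits a fast and frugal algorithm, or at least a tunable one.

The relevant resource here is byte complexity, the proxy for energy used in [1]. Peak bandwidth poses no obstacle for short initial values: collecting them at the root of a breadth-first tree keeps only $n\,\mathrm{polylog}\,n$ bits in flight.

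*Statement of contributions*: We refute this expectation in three steps.

1. We give a total symmetric function with polylogarithmic randomized cost per agent on every network. On a tree of diameter $\Theta(n^{1-\delta})$, it requires either linear time or $n^{2-12\delta}$ bits (Theorem V.1).
2. We obtain the same lower bound for a promise function whose deterministic cost is $n^\varepsilon$ bits per agent, with $\varepsilon$ arbitrarily small compared with $\delta$ (Theorem V.2).
3. We prove a simulation lemma that converts protocols among polynomially many holders of secret shares into query algorithms, at most doubling the number of rounds (Lemma III.1). A many-party tool is needed because the first function has a constant-round, polylogarithmic protocol across every bipartition of the agents.

Several ingredients are borrowed. We use Shamir sharing [6], decoding of polynomials along lines [7], and the grouping of code symbols by an expanding graph [8]. The simulation uses the density-restoring partition of Göös, Pitassi and Watson [9], and its Fourier estimate is in the spirit of [10]. To make the function total we follow the cheat-sheet method [11], [12], with a linear proof system as in [13]. We replace the array of cheat sheets by a linear extractor [14], which keeps the input size nearly linear.

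*Organization*: Section II defines the model and the functions. Section III proves the lower bound, and Section IV gives the algorithms. Section V combines them, and Section VI discusses limitations.

## II. Problem setup

### A. Agent and network model

The network is a connected undirected graph on $n$ agents. Each agent knows $n$, has a unique identifier (UID) of $O(\log n)$ bits, and holds an initial value. Local computation is unrestricted.

### B. Model of communication and complexity measures

In each synchronous round, an agent may broadcast one message to all its neighbors. *Time complexity* is the worst-case number of rounds. *Byte complexity* is the total number of bits broadcast, in expectation over the coins and in the worst case over initial values.

Our lower bound allows error $1/3$, shared coins and full knowledge of the graph. It also applies to asynchronous algorithms, since these must handle synchronous executions.

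### C. Nomenclature

Logarithms are binary. The distance between distributions is total variation distance. Fix $\delta\in(0,1/12)$ and an integer $r\ge1$. Constants, including exponents in $\mathrm{polylog}\,n$, may depend on both, and $n$ is sufficiently large. Set
$$w=\lceil1/\delta\rceil+1,\qquad L=\lceil n^\delta\rceil,\qquad P=8(w+1)L.$$

Let $H$ be a set of $\lceil(\log n)^{1/\delta}\rceil$ elements in the smallest binary field $F$ with $|F|\ge|H|\log n$. Let $d$ be the largest multiple of $r$ such that
$$M:=|F|^d\le n^{1-\delta}/(\log n)^{\kappa},$$
where the constant $\kappa$ is chosen below. Put $m=M^{1/r}$ and $G=(2m)^r$.

Let $k$ be the largest power of two with $Lk\le|H|^d$. Since $|H|^d=n^{(1-\delta)/(1+\delta)-o(1)}$ and $(1-\delta)/(1+\delta)>1-2\delta$,
$$nk/P^9\ge n^{2-12\delta},\qquad k\le M\le n\le P^{w-1}.\tag{1}$$

Let $E$ be an extension field of $F$ with $q=2^{\Theta(\log^4n)}$ elements. Let $X_1,\dots,X_P$ be distinct nonzero cosets of an $\mathbb F_2$-subspace of $E$ of size $u=2^{\lceil\log^2n\rceil}$.

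### D. Model of computation

**Tables and key.** Consider tables $T_0,\dots,T_{L-1}:[k]\to E$. Put $p_0=1$, and let $p_{t+1}\in[k]$ be the index encoded by the first $\log k$ bits of $T_t(p_t)$. The *key* is $\ell=T_{L-1}(p_{L-1})$.

Place the table entries at fixed distinct points of $H^d$, with zeros at the remaining points. Interpolation by a polynomial of individual degree less than $|H|$ gives a *codeword* $y=(y_j)_{j\in F^d}$. It depends $E$-linearly on the tables. On any line it has degree at most $d(|H|-1)\le|F|-2$.

**Shares.** There are $P$ groups of $G$ *share agents*. Put $\eta=1/(2(w+1)|F|)$. Assign to each share agent $a$ a set $\Gamma_a\subseteq F^{d/r}$ of size at most $\lceil\ln(4n)/\eta\rceil$, so that
$$\text{the sets of any $m$ agents cover all but at most $\eta m$ elements of }F^{d/r}.\tag{2}$$
Such sets exist. If their elements are drawn independently and uniformly, then $m$ given agents all miss a given set of density above $\eta$ with probability at most $(4n)^{-m}$. There are at most $(2n)^m$ choices of agents and set.

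Agent $a$ holds one pair $(x,v)\in E^2$, called a *share*, for each $j$ in the Cartesian power $\Gamma_a^r\subseteq F^d$. The list $\mathbf s$ of all shares is *valid* if there are tables, with codeword $y$, and polynomials $g_j$ over $E$ of degree at most $w$ such that:

- $g_j(0)=y_j$ for every $j$;
- every share $(x,v)$ for $j$ held in group $i$ satisfies $x\in X_i$ and $v=g_j(x)$.

Lemma IV.1 shows that a valid list determines its tables, and hence its key.

**Certificates.** Evaluating $g_j(x)$ for all listed shares by Horner's rule takes some number $N_0$ of multiplications. Assign them distinct points $\omega_1,\dots,\omega_{N_0}\in E$. A *certificate* for $\mathbf s$ consists of polynomials $g_j$ of degree at most $w$, polynomials $\Phi,\Psi$ of degree less than $N_0$, and a polynomial $\Theta$ of degree less than $2N_0$, such that:

1. $\Phi\Psi=\Theta$.
2. $(g_j(0))_j$ is a codeword, and every abscissa lies in its prescribed coset.
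3. Each Horner evaluation is consistent and ends in the listed value $v$, when $\Phi(\omega_e),\Psi(\omega_e)$ are read as the operands of multiplication $e$ and $\Theta(\omega_e)$ as its result.

Conditions 2 and 3 are polynomially many $\mathbb F_2$-affine equations in $\mathbf s$ and the certificate. By interpolation, $\mathbf s$ is valid exactly when it has a certificate. A certificate occupies $N$ bits, with $M\le N\le PG\,\mathrm{polylog}\,n$. Choose $\kappa$ so that $PG+20N\le n/4$.

**Extractor.** We use Trevisan's strong linear extractor, in the form given by Raz, Reingold and Vadhan [14]. It is a family of linear maps $\mathbb F_2^{10N}\to\mathbb F_2^N$, indexed by seeds of $O(\log^3N)$ bits. For every source of min-entropy at least $5N$, the distance of the output from uniform, averaged over seeds, is at most $0.005$.

The output of a non-surjective map has distance at least $1/2$ from uniform. We may therefore replace all such maps by surjective ones and keep the average at most $0.01$. Write $\mathrm{Ext}_\ell$ for the map whose seed is a prefix of $\ell$.

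**Consensus functions.** An initial value consists of a label and a payload, of $\mathrm{polylog}\,n$ bits in all. When the labels form a permutation of $[n]$, they assign fixed roles. There are $PG$ share agents, and $20N$ agents hold one bit each of two strings $U,U'\in\mathbb F_2^{10N}$. Other payload bits are ignored.

- The total function $f_n$ uses $r=1$. It equals $1$ exactly when the labels form a permutation, $\mathbf s$ is valid, and $\mathrm{Ext}_\ell(U)+\mathrm{Ext}_\ell(U')$ is a certificate for $\mathbf s$, where $\ell$ is the key of $\mathbf s$.
- The promise function $f'_n$ uses any fixed $r$. It is defined when the labels form a permutation and $\mathbf s$ is valid. Its value is the first bit of $\ell$.

Both are symmetric in the initial values. Adding the parity of one extra bit per agent makes them sensitive to every argument, as required in [1], and changes none of our bounds.

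## III. Lower bounds on the byte complexity of fast consensus

We first study a blackboard model and then transfer the result to a tree. In an *$(R,C)$-protocol*, every party writes $C$ bits on a public board in each of $R$ simultaneous rounds.

Given $y\in E^M$, draw each $g_j$ independently and uniformly among the polynomials of degree at most $w$ with $g_j(0)=y_j$. We call this the *prior*. Party $i\in[P]$ receives
$$S_i=\big(x_{ij},g_j(x_{ij})\big)_j,$$
where the $x_{ij}\in X_i$ are independent and uniform.

Each $S_i$ is uniform on $\Omega_i^M$, where $\Omega_i=X_i\times E$. Any $w$ of the $S_i$ are independent. All of them are independent conditional on $g=(g_j)_j$.

**Lemma III.1 (Simulation of protocols by queries).** *Put $\theta=1/(1800PR)$ and $s=R(C+1+\log(1/\theta))$. Assume that $u\ge16M^2/\theta^4$. Then, for every deterministic $(R,C)$-protocol on $S_1,\dots,S_P$, there is a randomized algorithm that reads at most*
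$$Q=9RP^2s\,(s/\theta)^{1/(w-1)}$$
*coordinates of $y$, in $2R$ batches. For every $y$, its output is within distance $0.01$ of the transcript.*

*Proof.* **Step 1: states and cells.** A *state* records a set $J$ of opened coordinates, the polynomials $g_J$, a set $B_i$ containing each $S_i$, and all earlier states. Initially $J=\emptyset$ and $B_i=\Omega_i^M$. Let $\mu_i$ be the law of $S_i$ given $g_J$ and $S_i\in B_i$. It does not depend on $y$ outside $J$.

Partition the support of $\mu_i$ by the party's next message. Refine each part as follows. While a remainder exists, choose a maximal set $I$, disjoint from $J$, on which some value $z_I$ has conditional probability at least $(2/(uq))^{|I|}$ in the remainder. The empty set qualifies. Remove the inputs with this value, and call them a *cell* $B$, with $I(B)=I$.

Let $\mathrm{rem}(B)$ be the $\mu_i$-measure of the remainder just before this removal. Then
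$$\mu_i(B)\ge \mathrm{rem}(B)\,(2/(uq))^{|I|}.\tag{3}$$
By maximality, if $Z$ is drawn from $\mu_i$ conditioned on $B$, and $T$ is disjoint from $J\cup I$, then
$$\Pr[Z_T=z]\le(2/(uq))^{|T|}\quad\text{for all }z.\tag{4}$$
Since there are at most $2^C$ messages, the cells with $\mathrm{rem}(B)<\theta2^{-C}$ have total measure at most $\theta$.

Let $\pi_{ij}$ be the $\mu_i$-measure of the cells with $j\in I(B)$ and $|I(B)|\le s$. Thus $\sum_j\pi_{ij}\le s$. Put
$$\nu=\frac{(\theta/s)^{1/(w-1)}}{8P},\qquad Y=\{j:\ \pi_{ij}\ge\nu\text{ for some }i\}.$$
Then $|Y|\le Ps/\nu$. In the *real process*, the next state replaces each $B_i$ by the cell $B_i'$ containing $S_i$. It opens $Y$ and all the sets $I(B'_i)$.

**Step 2: likelihoods.** Let $\chi_j(z)$ equal $q$ if $z$ lies on the graph of $g_j$, and $0$ otherwise. This is the density of a share given $g_j$, relative to the uniform law. For a cell $B$ and any $K\supseteq J$,
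$$\Pr[S_i\in B\mid g_K]=\Pr[S_i\in B\mid g_J]\;\lambda_B^K\,\rho_B^K,\tag{5}$$
where
$$\lambda_B^K=\prod_{j\in I\cap K}\chi_j(z_j),\qquad \rho_B^K=\mathbb E_Z\prod_{j\in K\setminus(J\cup I)}\chi_j(Z_j).$$
We omit $K$ when it contains all coordinates. Expanding the product shows that, for every $K$,
$$|\rho_B^K-1|\le\Delta_B:=\sum_{T}\Big|\mathbb E_Z\prod_{j\in T}(\chi_j(Z_j)-1)\Big|,$$
where $T$ ranges over nonempty sets disjoint from $J\cup I$.

For $z=(x,v)$ and $z'=(x',v')$, the prior gives
$$\mathbb E\,(\chi_j(z)-1)(\chi_j(z')-1)=q\mathbf 1[z=z']-\mathbf 1[x=x'].$$
For fixed $z'$, the absolute values of this expression sum over $z$ to at most $2q$. By (4), the term of $\Delta_B$ indexed by $T$ therefore has second moment at most $(4/u)^{|T|}$. Hence
$$\mathbb E\Delta_B\le(1+2/\sqrt u)^M-1\le4M/\sqrt u\le\theta^2.\tag{6}$$

**Step 3: the simulator.** In each round the simulator does the following.

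1. It reads $y_Y$ and draws $g_Y$ from the prior.
2. Independently for each $i$, it draws a cell $B'_i$ with probability $\Pr[S_i\in B'_i\mid g_{J\cup Y},\,S_i\in B_i]$.
3. For each $j\notin Y$ in some $I(B'_i)$, it reads $y_j$. It draws $g_j$ from the prior, conditioned on passing through the shares that the cells fix at $j$.

It aborts before item 3 if a conditional probability is undefined, if some $|I(B'_i)|>s$, or if some $j\notin Y$ lies in $w$ of these sets. It thus reads at most $R(Ps/\nu+Ps)\le Q$ coordinates. It outputs the messages determined by its cells.

For the analysis, complete its $g$ on unopened coordinates using the prior. The law used in item 3 has density $\prod_i\chi_j(z_{ij})$ relative to the prior, where the product runs over the fixed shares $z_{ij}$.

**Step 4: good rounds.** Call a round *good* if:

- (a) $\mathrm{rem}(B'_i)\ge\theta2^{-C}$ for all $i$;
- (b) $\Delta_{B'_i}\le\theta$ for all $i$;
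- (c) no $j\notin Y$ lies in $w$ sets $I(B'_i)$ of size at most $s$.

Suppose the cells of party $i$ have so far fixed $e$ coordinates. The quantity $u^e\Pr[S_i\in B_i\mid g_J]$ starts at $1$ and never exceeds $1$. By (3) and (5), a good round of the real process multiplies it by at least $\theta\,2^{|I(B'_i)|-C-1}$. So $|I(B'_i)|\le s$ as long as all rounds are good, and no abort condition arises.

Now compare the probabilities of $g$ and a sequence of good rounds in the two processes. The real probability is the prior probability of $g$ times the factors $\Pr[S_i\in B'_i\mid g]/\Pr[S_i\in B_i\mid g]$, over all rounds and parties. By (5), each such factor, divided by its counterpart from items 2 and 3, equals
$$\frac{\rho_{B'_i}}{\rho_{B'_i}^{J\cup Y}}\cdot\frac{\rho_{B_i}^{J\cup Y}}{\rho_{B_i}}\in[e^{-5\theta},e^{5\theta}].$$
Here the terms for $B_i$ refer to the round that created it, and equal $1$ initially. The two probabilities therefore agree within a factor $e^{5\theta PR}\le2$.

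**Step 5: the first bad round.** Consider the event that a given round is the first bad one. By Step 4, at the cost of a factor $2$ we may draw the preceding state from the simulator, and the unopened polynomials independently from the prior. When the earlier rounds are good, the real probability of the next cell $B'_i$ is at most $2\mu_i(B'_i)\lambda_{B'_i}\rho_{B'_i}$.

Under the prior, $\lambda\rho$ has mean $1$. Failure of (a) thus contributes at most $4P\theta$.

If $\Delta>\theta$, then $\rho\le2\Delta/\theta$. Moreover, $\lambda$ has mean $1$ and is independent of $\Delta$. By (6), failure of (b) contributes at most $8P\theta$.

The inputs of any $w$ parties are independent given $g_J$, so the product of their factors $\lambda\rho$ has mean $1$. Failure of (c) therefore contributes at most
$$2^{w+1}\sum_{i_1<\dots<i_w}\ \sum_{j\notin Y}\pi_{i_1j}\cdots\pi_{i_wj}\le2^{w+1}P^w\nu^{w-1}s\le P\theta.$$

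Some round is bad with probability at most $13PR\theta$. Together with Step 4, this bounds the distance by $18PR\theta=0.01$. ∎

**Lemma III.2 (Pointer chasing with linear queries).** *Assume that the tables are uniform. If an algorithm reads at most $Q$ coordinates of their codeword in at most $L-1$ batches, then the pair (output, $\ell$) is within distance $LQ/k$ of (output, independent uniform key).*

*Proof.* Fix the coins. Each coordinate of $y$ is a sum of $L$ linear forms, one per table. Answer a query with all $L$ terms, and after batch $t$ also reveal $T_{t-1}(p_{t-1})$.

Given the history after batch $t$, each table $T_{t'}$ with $t'\ge t$ is uniform subject to at most $Q$ linear equations. At most $Q$ of its entries are determined, and each other entry is uniform.

Initially $T_0(p_0)$ is undetermined. If $T_t(p_t)$ is undetermined after batch $t$, then $p_{t+1}$ is uniform given the history. That history already fixes the next batch of forms, and hence which entries of $T_{t+1}$ will be determined after it. So $T_{t+1}(p_{t+1})$ is determined after batch $t+1$ with probability at most $Q/k$. A union bound gives the claim. ∎

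From now on, set $R=\lceil L/4\rceil$ and $C=\lfloor k/P^7\rfloor$, and add two parties holding $U$ and $U'$. Under the distribution $\mathcal D_0$, the tables are uniform, the $S_i$ are drawn as above, and $U,U'$ are independent and uniform. Group $i$ takes its shares from $S_i$, so $\mathbf s$ is valid.

Fix one certificate $W(\mathbf s)$ for each valid list. The distribution $\mathcal D_1$ differs from $\mathcal D_0$ only in that $(U,U')$ is uniform subject to
$$\mathrm{Ext}_\ell(U)+\mathrm{Ext}_\ell(U')=W(\mathbf s).$$

**Lemma III.3 (The key and the certificate stay hidden).** *Let $\tau$ be the transcript of a deterministic $(R,C)$-protocol among these $P+2$ parties. Then:*

1. *under $\mathcal D_0$, the pair $(\tau,\ell)$ is within distance $0.03$ of ($\tau$, independent uniform key);*
2. *the laws of $\tau$ under $\mathcal D_0$ and $\mathcal D_1$ are within distance $0.07$.*

*Proof.* The hypothesis on $u$ in Lemma III.1 holds for large $n$. We have $s=O(PC)$ and $s/\theta=O(P^3C)\le k$. By (1), $Q=O(P^5C)$, so $LQ/k=o(1)$.

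Treat $U,U'$ as coins of the simulator. Replace $\tau$ by its simulation, apply Lemma III.2, and replace the simulation by $\tau$ again. The total distance is $0.02+o(1)$, which proves the first claim.

Under $\mathcal D_0$ and given $\tau$, the strings $U,U'$ are independent of each other and of the shares. Each is uniform on a set determined by $\tau$. Let $e(\tau,\ell)$ and $e'(\tau,\ell)$ be the distances from uniform of the conditional laws $\varphi,\varphi'$ of $\mathrm{Ext}_\ell(U),\mathrm{Ext}_\ell(U')$.

Since $\mathrm{Ext}_\ell$ is surjective, the ratio of the probabilities of $(\mathbf s,\tau)$ under $\mathcal D_1$ and $\mathcal D_0$ is
$$2^N\sum_x\varphi(x)\varphi'(W(\mathbf s)+x)\ \ge\ 1-e-e'.$$
For the inequality, truncate $2^N\varphi$ and $2^N\varphi'$ at $1$ and use $ab\ge a+b-1$ on $[0,1]^2$. The distance in the second claim is thus at most $\mathbb E_{\mathcal D_0}\min(1,e+e')$.

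By the first claim, we may replace $\ell$ in this expectation by an independent uniform key, at a cost of $0.03$. With the other inputs fixed, the transcript splits the values of $U$ into at most $2^{RC}\le2^N$ sets. With probability at least $0.99$, the set containing $U$ therefore has at least $2^{9N}/100\ge2^{5N}$ elements. The extractor property gives $\mathbb Ee\le0.02$, and likewise $\mathbb Ee'\le0.02$. ∎

**Proposition III.4 (Lower bound on byte complexity).** *Put $\gamma=1/(100(w+1))$. There is a tree on $n$ agents, of diameter $\Theta(n^{1-\delta})$, on which every algorithm that computes $f_n$ or $f'_n$ within $\gamma n$ rounds, with error at most $1/3$, has byte complexity greater than $n^{2-12\delta}$.*

*Proof.* Attach to a hub $P+2$ paths, each of $h=\lfloor n/(2P+4)\rfloor$ relay agents. At the far end of path $i\le P$, attach group $i$ as leaves. At the ends of the other two paths, attach the holders of $U$ and of $U'$. Attach the remaining agents to the hub. All labels, UIDs and ignored payloads are fixed. The diameter is $2h+2$, and $\gamma n\le Rh$.

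Suppose that an algorithm violates the claim. By (1), it sends at most $nk/P^9$ bits in expectation. Choose $a$ with $h/2\le a<h$ such that the relays at depth $a+1$ send $O(nk/(hP^9))=O(k/P^8)$ bits in expectation, under the equal mixture of $\mathcal D_0$ and $\mathcal D_1$.

Party $i$ simulates the agents of branch $i$ at depth greater than $a$, using public coins. After each block of $h$ network rounds, it writes the broadcasts of its depth-$(a+1)$ relay on the board. The agents at depth at most $a$ have fixed inputs, so anyone can simulate them from these broadcasts.

A broadcast at depth $a+1$ in another branch needs more than $2a\ge h$ rounds to affect a broadcast of the depth-$a$ relay in branch $i$. Each party can therefore simulate a whole block using only its own input and the earlier blocks on the board.

Recording a transmitted bit with its round number takes $O(\log n)$ bits. By Markov's inequality, all records fit in $C$ bits except with probability $O((\log n)/P)=o(1)$. Truncating and padding gives a public-coin $(R,C)$-protocol. Its transcript and coins determine the hub's output, except with probability $o(1)$.

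For $f'_n$, Lemma III.3(1) bounds the success probability under $\mathcal D_0$ by $0.53+o(1)$, a contradiction.

For $f_n$, the value is always $1$ under $\mathcal D_1$. Under $\mathcal D_0$, the extracted string is uniform and satisfies $\Phi\Psi=\Theta$ with probability at most $1/q$. The acceptance probabilities thus differ by at least $1/3-o(1)$, contradicting Lemma III.3(2). ∎

## IV. Tightness of the lower bound and token-passing algorithms

We now show that linear time suffices, with little communication, on every network.

Given a leader, a token can tour the network in $2(n-1)$ broadcasts. The agents announce their UIDs once, and the token follows a depth-first search. Each agent learns which neighbors have been visited by overhearing them. Agents remember the route, so the token can retrace any part of it.

Order the share agents by first visit, and divide them into $4L$ consecutive *segments* of $2(w+1)G$ agents. A *sweep* is a traversal of one segment's part of the tour, followed by a return to its start.

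**Lemma IV.1 (Decoding within any segment).** *Assume that the labels form a permutation and $\mathbf s$ is valid. Then, for every segment and every $\alpha\in F^d$, a deterministic token of $m\,\mathrm{polylog}\,n$ bits finds $y_\alpha$ in $O(1)$ sweeps. If $r=1$, a randomized token of $\mathrm{polylog}\,n$ bits finds $y_\alpha$ in one traversal with probability at least $1/2$, and otherwise reports failure.*

*Proof.* Rank the segment's agents by group index. Let $i_c$ be the index at rank $2cG$, with $i_0=0$. For $c=1,\dots,w+1$, *class* $c$ consists of the segment's agents with group index in $(i_{c-1},i_c]$. Since groups have $G$ members, every class has at least $G$ agents.

Call $\beta\in F^d$ *usable* if every class holds a share for $\alpha+\xi\beta$, for every nonzero $\xi\in F$. For such a direction, each of these points has $w+1$ shares with distinct abscissas, which determine $y_{\alpha+\xi\beta}$. The polynomial $\xi\mapsto y_{\alpha+\xi\beta}$ has degree at most $|F|-2$, so these values determine $y_\alpha$. One traversal collects the required shares, keeping at most $w+1$ per point, from distinct groups.

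If $r=1$, choose $\beta$ uniformly. Each $\alpha+\xi\beta$ is uniform. By (2), $\beta$ fails to be usable with probability at most $(w+1)|F|\eta=1/2$. The token does not need to know the classes.

For the deterministic claim, first find the thresholds $i_c$ by $m$-ary search with counters. This takes $r$ sweeps, since $P\le m^r$.

Next choose the $r$ blocks of $\beta\in(F^{d/r})^r$ one at a time. After $e$ blocks, let $A_{\xi,c}$ be the set of agents $a$ in class $c$ for which $\Gamma_a$ contains each of the first $e$ blocks of $\alpha+\xi\beta$. We maintain
$$|A_{\xi,c}|\ge(2m)^{r-e}\quad\text{for all }\xi\ne0\text{ and all }c.$$
This holds for $e=0$.

For $e<r$ and $A=A_{\xi,c}$, call a block value *rare* if it lies in $\Gamma_a$ for fewer than $|A|/(2m)$ agents $a\in A$. At least $|A|/2\ge m$ agents of $A$ have no rare value in their sets. By (2), at most $\eta m$ values are rare.

The same union bound as before gives a next block of $\beta$ for which the next block of $\alpha+\xi\beta$ is not rare for $A_{\xi,c}$, simultaneously for all $\xi$ and $c$. This choice preserves the invariant. One sweep with $O(m|F|)$ counters finds it. When $e=r$, all the sets $A_{\xi,c}$ are nonempty, so $\beta$ is usable. ∎

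**Proposition IV.2 (Deterministic algorithm for the promise function).** *On every connected network, $f'_n$ can be computed deterministically in $O(n)$ rounds with byte complexity $n^{1+1/r}\,\mathrm{polylog}\,n$.*

*Proof.* The agent with label $1$ is the leader. For $t=0,\dots,L-1$, the token applies Lemma IV.1 in segment $t+1$ to read $T_t(p_t)$. It then knows $\ell$ and announces its first bit on another tour. Every hop of the tour is repeated $O(1)$ times, and $m\le n^{1/r}$. ∎

**Proposition IV.3 (Randomized algorithm for the total function).** *On every connected network, $f_n$ can be computed with error at most $1/n$, in $O(n)$ rounds and with byte complexity $n\,\mathrm{polylog}\,n$.*

*Proof.* We elect a leader by the standard method of random ranks. Every agent draws a rank from $[n^4]$. For $n$ rounds, it broadcasts the smallest rank it knows whenever that rank changes. The changes correspond to record minima when agents are listed by distance, so each agent broadcasts $O(\log n)$ times in expectation.

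The ranks are distinct with probability at least $1-n^{-2}$. Stopping all agents after $O(n)$ rounds makes the expected cost of the remaining event negligible.

On its first tour, the token uses the randomized part of Lemma IV.1 to try to follow one pointer in each segment, with fresh coins. For correctly labeled valid inputs, each attempt succeeds with conditional probability at least $1/2$. Among $4L$ attempts, at least $L$ succeed except with probability $e^{-L/2}$. If the token obtains no key, the output is $0$.

Otherwise, let $\hat\ell$ be the key obtained, and parse $\mathrm{Ext}_{\hat\ell}(U)+\mathrm{Ext}_{\hat\ell}(U')$ as a candidate certificate. Let $b_e\in\mathbb F_2$ be the residual of its $e$-th affine equation. The leader draws a uniform $\zeta\in E$, and a second tour tests
$$\sum_{\text{agents}}\zeta^{\text{label}}=\sum_{v=1}^n\zeta^v,\qquad\sum_eb_e\zeta^e=0,\qquad\Phi(\zeta)\Psi(\zeta)=\Theta(\zeta).$$
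The first equation is a polynomial identity exactly when every label in $[n]$ occurs an odd number of times and no other label does. With $n$ agents, this means that the labels form a permutation.

In that case, $\sum_e b_e\zeta^e$, $\Phi(\zeta)$, $\Psi(\zeta)$ and $\Theta(\zeta)$ are $\mathbb F_2$-affine in the payloads, because $\mathrm{Ext}_{\hat\ell}$ is linear. Each agent can therefore add its own contribution to the token.

A false identity passes with probability at most $\mathrm{poly}(n)/q$. An invalid $\mathbf s$ has no certificate, whatever $\hat\ell$ is, and for valid $\mathbf s$ we have $\hat\ell=\ell$. The tests thus decide $f_n$ with the stated error. A third tour announces the result. ∎

## V. Limits of tunable algorithms

We can now state the trade-off. In both theorems $n$ is sufficiently large, and $\gamma>0$ depends only on $\delta$.

**Theorem V.1 (Trade-off for a total function).** *Fix $\delta\in(0,1/12)$. There is a total symmetric Boolean function of $n$ initial values, each of $\mathrm{polylog}\,n$ bits, with the following properties.*

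1. *On every connected network, it can be computed with error at most $1/n$, in $O(n)$ rounds and with byte complexity $n\,\mathrm{polylog}\,n$.*
2. *On some tree of diameter $\Theta(n^{1-\delta})$, every algorithm with error at most $1/3$ and time complexity at most $\gamma n$ has byte complexity greater than $n^{2-12\delta}$.*

*Proof.* Apply Propositions III.4 and IV.3 to $f_n$. ∎

**Theorem V.2 (Trade-off with a deterministic algorithm).** *Fix $\delta\in(0,1/12)$ and $\varepsilon>0$. There is a symmetric Boolean promise function, with initial values of $\mathrm{polylog}\,n$ bits, that has property 2 above. It can be computed deterministically on every connected network in $O(n)$ rounds with byte complexity $O(n^{1+\varepsilon})$.*

*Proof.* Choose $r>1/\varepsilon$, and apply Propositions III.4 and IV.2 to $f'_n$. ∎

Flooding computes either function in diameter time with $n^2\,\mathrm{polylog}\,n$ bits. On the tree above, every algorithm is therefore within a constant factor of token passing in time or slower, or else sends at least an $n^{-12\delta-o(1)}$ fraction of the bits of flooding. For small $\delta$, this leaves almost no room for a tuning parameter of the kind used in [1], [2].

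## VI. Conclusions

Outside the class of hierarchically computable functions, low communication on every network does not guarantee that a function can be computed both quickly and cheaply. A total symmetric function can have polylogarithmic randomized cost per agent on all networks and still force, on one tree, a choice between linear time and nearly quadratic communication. Under a promise, the same choice arises for a function with deterministic cost $n^\varepsilon$ per agent.

Three limitations suggest further work. First, the total function uses a randomized algorithm, while the deterministic algorithm needs a promise. We do not know whether a total symmetric function with a cheap deterministic algorithm can show such a gap. Second, our hard networks have large, though polynomially sublinear, diameter, and the best possible trade-off at small diameter is not determined here. Third, our functions are built for the separation, and it would be useful to know whether an estimation or control task behaves in the same way.
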